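\documentclass[11pt]{article}
\usepackage[a4paper, margin=1in]{geometry}
\usepackage{amsmath, amssymb, amsthm, mathtools}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Lzero}{\mathcal{L}_0}
\newcommand{\Ugap}{\mathcal{U}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\OO}{\mathcal{O}}
\DeclareMathOperator*{\argmin}{argmin}

\title{Global \(o(1/k^{7/2})\) Merit Complexity of Accelerated Regularized Newton Methods for Convex Multiobjective Optimization}
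\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study convex multi-objective problems with Lipschitz continuous Hessians. For such problems, Wu, Wang, and Hu recently proved that a regularized Newton method drives the Tanabe-type merit function $\Ugap$ to zero at the rate $o(1/k^2)$, provided that the initial level set is compact. We give an accelerated method with $\Ugap(x^k)=o(1/k^{7/2})$, together with a nonasymptotic bound of order $k^{-7/2}$. The method solves two regularized max-of-quadratics subproblems per iteration on average, never increases any objective, and needs neither the Lipschitz constant nor a bounded level set. It works in any Hilbert space, and its iterates converge weakly to a weak Pareto point. The little-$o$ rate follows from the stronger estimate $\sum_k k^{4/3}\Ugap(x^k)^{2/3}<\infty$, which is exact: a nonincreasing error profile $\{\delta_k\}$ can be forced, up to a constant factor, on every deterministic second-order method if and only if $\sum_k k^{4/3}\delta_k^{2/3}<\infty$.
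\end{abstract}

\section{Introduction}

Let $X$ be a real Hilbert space, for instance $\R^N$. This paper concerns the problem
\begin{equation}\label{model}
    \min_{x\in X}F(x):=(f_1(x),\dots,f_m(x)),
\end{equation}
in which the objectives $f_i:X\to\R$ are convex and of class $C^2$ and, for some $H>0$, satisfy
\[
    \|\nabla^2f_i(x)-\nabla^2f_i(y)\|\le H\|x-y\|,\qquad x,y\in X.
\]
Progress is measured by the merit function of Tanabe, Fukuda, and Yamashita \cite{tanabe24},
\begin{equation}\label{eq:def_U}
    \Ugap(x):=\sup_{z\in X}\min_{1\le i\le m}\{f_i(x)-f_i(z)\},
\end{equation}
which is the largest amount by which all objectives can be lowered simultaneously. For $m=1$ it is the objective gap.

For first-order methods, the convex theory has largely caught up with the scalar one. The steepest descent method of Fliege and Svaiter \cite{fliege2000} has the rate $\OO(k^{-1})$ \cite{fliege2019}. Tanabe, Fukuda, and Yamashita \cite{tanabe2023} reached the merit rate $\OO(k^{-2})$ by placing function-value offsets inside the min-max subproblem. Zhang and Yang \cite{zhang2023} and Huang \cite{huang2026} obtained $o(k^{-2})$ with more strongly damped momentum. Nishimura, Fukuda, and Yamashita \cite{nishimura} proved the rate $\OO(k^{-2})$ for a variant in which, at each step, at least one objective does not increase.

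Much less is known about second-order methods. The Newton method of Fliege, Gra\~na Drummond, and Svaiter \cite{fliege09} comes with fast local rates, and the cubically regularized methods of \cite{ghosh2025,goncalves2025} come with stationarity bounds. The work closest to ours is that of Wu, Wang, and Hu \cite{wwh}. They minimize the maximum of the quadratic models plus a quadratic penalty, and prove $\Ugap(x^k)=o(k^{-2})$ in $\R^N$ when the initial level set is compact. They also show that no exponent larger than $2$ holds for their iteration, so a better exponent requires a different iteration. One is implicit in the work of Doikov and Nesterov \cite{doikov_fully}, whose $\OO(k^{-3})$ scheme for fully composite problems covers $\max_i\{f_i(x)-f_i(x^0)\}$. By Lemma~\ref{lem:merit} below, this gives a merit rate of the same order.

The scalar theory suggests how far one might go. Cubic regularization \cite{nesterov2006} and square-root regularization \cite{mishchenko} have the rate $\OO(k^{-2})$, and the accelerated methods of Nesterov \cite{nesterov2008} and Doikov \cite{doikov2026} have the rate $\OO(k^{-3})$. Monteiro and Svaiter \cite{ms} reached $\OO(k^{-7/2})$ with a search of logarithmic cost in each iteration. The logarithm was removed by Kovalev and Gasnikov \cite{kovalev} and by Carmon et al.\ \cite{carmon}, which matches the lower bound of Arjevani, Shamir, and Shiff \cite{arjevani}. That lower bound uses a different function for each $k$, so it does not determine the best rate on a fixed problem. Hinder and Jiang \cite{hinder} recently gave a general technique for turning such constructions into asymptotic lower bounds on Hilbert spaces.

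We determine the best dimension-free rate on a fixed problem, for any number of objectives. There are two contributions.

\begin{itemize}
\item[(i)] We give an accelerated regularized Newton method for which
\begin{equation}\label{eq:intro}
    \sum_{k\ge1}k^{4/3}\,\Ugap(x^k)^{2/3}<\infty
    \qquad\text{and}\qquad
    \Ugap(x^k)=o(1/k^{7/2});
\end{equation}
see Theorem~\ref{th:main}. We also prove an explicit $\OO(k^{-7/2})$ bound, independent of $m$ and of the dimension, and weak convergence of the whole sequence. Like the method of \cite{wwh}, ours is a component-wise descent method with no prescribed weights. It does not use $H$, and compactness is replaced by a weaker condition which, for $m=1$, only asks for a minimizer. To our knowledge, \eqref{eq:intro} is new even for $m=1$, where it refines the $\OO(k^{-7/2})$ rate of \cite{carmon,kovalev}.

\item[(ii)] We show that the series in \eqref{eq:intro} is the exact limit for all deterministic second-order methods. If $\{\delta_k\}$ is nonincreasing and $\sum_kk^{4/3}\delta_k^{2/3}<\infty$, then each such method has a single problem, on a separable Hilbert space, whose merit after $k$ oracle calls is at least a fixed multiple of $\delta_k$ for \emph{every} $k$. In particular, $o(1/k^{7/2})$ cannot be replaced by any prescribed faster rate.
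\end{itemize}

Several ingredients are borrowed. The subproblem combines the model of \cite{wwh} with the offsets of \cite{tanabe2023}. The error test and the extragradient step are those of \cite{ms}. Damping the momentum after a wrong guess of the regularization parameter is due to \cite{carmon}, and Jiang and Mokhtari \cite{jiang} combined it with backtracking. The descent safeguard comes from monotone FISTA \cite{beck,nishimura}. We let the weights grow more slowly than they could, as Chambolle and Dossal \cite{chambolle} and Attouch and Peypouquet \cite{attouch} did for first-order methods. Dyadic scales of the weights are also used by Mokhtari and Patitucci \cite{patitucci}. The main new step is Lemma~\ref{lem:count}, a count of the iterations that is summable over all these scales.

Section~\ref{sec:prelim} fixes notation and gives two upper bounds for the merit function. Section~\ref{sec:algorithm} states the method and proves its rate. Section~\ref{sec:barrier} contains the lower bound. Two elementary lemmas are deferred to the appendix.

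\section{Preliminaries}\label{sec:prelim}

\subsection{Notations}
The inner products of $X$ and $\R^m$ are both written $\langle\cdot,\cdot\rangle$. We put $\mathbb N:=\{0,1,\dots\}$, $[m]:=\{1,\dots,m\}$, and $t_+:=\max\{t,0\}$, and $\Delta_m$ is the unit simplex of $\R^m$. Vectors of $\R^m$ are compared entry by entry. For the starting point $x^0$, let $\Lzero:=\{x\in X:F(x)\le F(x^0)\}$. The quadratic models at $y\in X$ and the envelope with reference vector $b\in\R^m$ are
\[
    q_i(d;y):=\langle\nabla f_i(y),d\rangle+\tfrac12\langle\nabla^2f_i(y)d,d\rangle,
    \qquad
    \varphi(x;b):=\max_{i\in[m]}\{f_i(x)-b_i\}.
\]

\subsection{Basic properties and Pareto optimality}
The following Taylor estimates are \cite[Lemma~1]{nesterov2006}. They follow by integration along a segment and hold in any Hilbert space.

\begin{lemma}\label{lem:taylor}
For all $y,d\in X$ and $i\in[m]$,
\[
    |f_i(y+d)-f_i(y)-q_i(d;y)|\le\tfrac H6\|d\|^3,\qquad
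    \|\nabla f_i(y+d)-\nabla f_i(y)-\nabla^2f_i(y)d\|\le\tfrac H2\|d\|^2 .
\]
\end{lemma}

\begin{definition}
We call $x\in X$ \emph{weak Pareto optimal} when no $z\in X$ satisfies $F(z)<F(x)$.
\end{definition}

By \eqref{eq:def_U}, $\Ugap$ is nonnegative and vanishes exactly at these points. We will estimate it in two ways.

\begin{lemma}\label{lem:merit}
Let $x\in X$.
\begin{itemize}
\item[\rm(i)] For all $z\in X$ and $b\in\R^m$, we have $\min_i\{f_i(x)-f_i(z)\}\le\varphi(x;b)-\varphi(z;b)$, with equality if $b=F(x)$. In particular, $\Ugap(x)\le\varphi(x;b)-\inf\varphi(\cdot\,;b)$.
\item[\rm(ii)] If $\alpha\in\Delta_m$ and $\bar z$ minimizes $\langle\alpha,F(\cdot)\rangle$ over $X$, then $\Ugap(x)\le\langle\alpha,F(x)-F(\bar z)\rangle$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) For an index $i$ attaining the maximum in $\varphi(z;b)$,
\[
    f_i(x)-f_i(z)=f_i(x)-b_i-\varphi(z;b)\le\varphi(x;b)-\varphi(z;b).
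\]
If $b=F(x)$, then $\varphi(x;b)=0$ and $-\varphi(z;b)=\min_i\{f_i(x)-f_i(z)\}$.

(ii) Every $z$ satisfies $\min_i\{f_i(x)-f_i(z)\}\le\langle\alpha,F(x)-F(z)\rangle\le\langle\alpha,F(x)-F(\bar z)\rangle$.
\end{proof}

\section{Accelerated Multi-objective Regularized Newton Method}\label{sec:algorithm}

Given $y\in X$, $b\in\R^m$, and $\eta>0$, the \emph{trial step} at $(y,b,\eta)$ is
\begin{equation}\label{eq:subproblem}
    d:=\argmin_{d'\in X}\Big\{Q(d')+\frac\eta2\|d'\|^2\Big\},
    \qquad
    Q(d'):=\max_{i\in[m]}\{f_i(y)-b_i+q_i(d';y)\}.
\end{equation}
Since $Q$ is convex and continuous, $d$ exists, is unique, and satisfies $-\eta d\in\partial Q(d)$. By the subdifferential rule for a finite maximum, some $\alpha\in\Delta_m$, supported on the indices that attain the maximum in $Q(d)$, satisfies
\begin{equation}\label{eq:kkt}
    \sum_{i=1}^m\alpha_i\big(\nabla f_i(y)+\nabla^2f_i(y)d\big)+\eta d=0.
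\end{equation}
Select such an $\alpha$ by any fixed rule, and set
\[
    w:=y+d,\qquad g:=\sum_{i=1}^m\alpha_i\nabla f_i(w),\qquad
    \varepsilon:=\varphi(w;b)-\langle\alpha,F(w)-b\rangle\ge0 .
\]
The trial step is called \emph{acceptable} if
\begin{equation}\label{eq:test}
    \|g+\eta d\|^2+2\eta\varepsilon\le\tfrac12\eta^2\|d\|^2 .
\end{equation}

Algorithm~\ref{algo} takes its reference vectors from one of two rules, chosen once and for all:
\[
    \text{(M)}\quad b^k=F(x^k)\ \ \text{(moving)},\qquad\qquad
    \text{(F)}\quad b^k=F(x^0)\ \ \text{(frozen)}.
\]
Rule (M) gives the descent method described in the introduction. Rule (F) is covered by the same analysis and yields an explicit bound on the series in \eqref{eq:intro}.

\begin{algorithm}[H]
\caption{Accelerated Multi-objective Regularized Newton Method}\label{algo}
\begin{algorithmic}[1]
\Require $x^0\in X$ and any $\mu_0>0$. Set $v^0=x^0$ and $A_0=0$.
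\For{$k=0,1,2,\dots$}
\State Take $b^k$ from the chosen rule, and write $\varphi_k:=\varphi(\cdot\,;b^k)$.
\State Let $\theta_k>0$ solve $\mu_k\theta_k^2=A_k+\theta_k$.
\State Set $\tau_k=\theta_k/(A_k+\theta_k)$ and $y^k=(1-\tau_k)x^k+\tau_kv^k$.
\State Find the least $j_k\in\mathbb N$ such that the trial step at $(y^k,b^k,2^{j_k}\mu_k)$ is acceptable.
\State Denote its data by $d^k,\alpha^k,w^k,g^k,\varepsilon_k$. Set $\eta_k=2^{j_k}\mu_k$ and $a_k=2^{-j_k}\theta_k$.
\State Set $x^{k+1}=w^k$ if $\varphi_k(w^k)\le\varphi_k(x^k)$, and $x^{k+1}=x^k$ otherwise.
\State Set $v^{k+1}=v^k-a_kg^k$, \ $A_{k+1}=A_k+a_k/2$, \ and $\mu_{k+1}=\eta_k/2$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{remark}
(i) For $b=F(y)$, problem \eqref{eq:subproblem} is the subproblem of \cite{wwh}. As in that paper, subproblems are solved exactly. Unlike the method there, Algorithm~\ref{algo} also evaluates $F$.

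\noindent
(ii) For $m=1$ the two rules produce the same iterates, $\varepsilon=0$, and a trial step is the single linear solve $d=-(\nabla^2f_1(y)+\eta I)^{-1}\nabla f_1(y)$.
\end{remark}

Throughout this section we write $r_k:=\|d^k\|$ and make the following assumption.

\begin{assumption}\label{as:R}
There is $R>0$ such that, for every $x\in\Lzero$, the ball $\BB:=\{z:\|z-x^0\|\le R\}$ contains a point $z$ with $F(z)\le F(x)$.
\end{assumption}

This is a form of the usual hypothesis of the first-order theory \cite{tanabe2023,nishimura}. If $\Lzero$ has diameter at most $D_0$, as assumed in \cite{wwh}, it holds with $R=D_0$ and $z=x$. For $m=1$ it says that $\BB$ contains a minimizer.

The analysis follows the gaps and sets
\[
    e_k(z):=\varphi_k(x^k)-\varphi_k(z),\qquad
    u_k:=\sup_{z\in X}e_k(z),\qquad
    \CC_k:=\{z:e_k(z)\ge0\},\qquad
    \CC:=\bigcap_{k\ge0}\CC_k .
\]
The next proposition shows that moving the reference vector never increases a gap.

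\begin{proposition}\label{prop:gap}
The following hold for all $k\in\mathbb N$ and $z\in X$.
\begin{itemize}
\item[\rm(i)] $e_{k+1}(z)\le\varphi_k(x^{k+1})-\varphi_k(z)\le e_k(z)$. Hence $u_{k+1}\le u_k$ and $x^{k+1}\in\CC_{k+1}\subseteq\CC_k\subseteq\Lzero$.
\item[\rm(ii)] $\Ugap(x^k)\le u_k$. Under rule {\rm(M)}, $\Ugap(x^k)=u_k$ and $\CC_k=\{z:F(z)\le F(x^k)\}$, so that $F(x^{k+1})\le F(x^k)$.
\item[\rm(iii)] $u_k=\sup\{e_k(z):z\in\CC_k\cap\BB\}$, and $\CC\cap\BB\ne\varnothing$.
\end{itemize}
\end{proposition}

\begin{proof}
(i) The first inequality is an equality under (F). Under (M), Lemma~\ref{lem:merit}(i) gives
\[
    e_{k+1}(z)=\min_i\{f_i(x^{k+1})-f_i(z)\}\le\varphi_k(x^{k+1})-\varphi_k(z).
\]
The second inequality holds by the choice of $x^{k+1}$. The inclusions follow because $e_{k+1}(x^{k+1})=0$ and $\CC_0=\Lzero$.

(ii) This is immediate from Lemma~\ref{lem:merit}(i) and part (i).

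(iii) Since $e_k(x^k)=0$, the supremum defining $u_k$ may be restricted to $\CC_k\subseteq\Lzero$. For $z\in\CC_k$, Assumption~\ref{as:R} provides $z'\in\BB$ with $F(z')\le F(z)$, and then $e_k(z')\ge e_k(z)\ge0$. This proves the formula and shows that $\CC_k\cap\BB\ne\varnothing$. The sets $\CC_k\cap\BB$ are closed, bounded, and convex, hence weakly compact. As they are nested, they have a common point.
\end{proof}

We next examine the backtracking loop. A rejected trial certifies that the accepted step is long.

\begin{lemma}\label{lem:backtrack}
Each $j_k$ is finite. If $j_k\ge1$, then $\eta_k\le8Hr_k$.
\end{lemma}

\begin{proof}
Consider a trial step at $(y,b,\eta)$, and let $r=\|d\|$. Lemma~\ref{lem:taylor} and \eqref{eq:kkt} give $\|g+\eta d\|\le Hr^2/2$. Since $\alpha$ is supported on active indices, the same lemma gives
\[
    \varphi(w;b)\le Q(d)+\tfrac H6r^3,\qquad \langle\alpha,F(w)-b\rangle\ge Q(d)-\tfrac H6r^3,
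\]
so $\varepsilon\le Hr^3/3$. If $Hr\le\eta/2$, the left side of \eqref{eq:test} is therefore at most $(\frac1{16}+\frac13)\eta^2r^2$, and the step is acceptable.

Let $d'$ be the trial step at $(y,b,\eta/2)$, and let $r'=\|d'\|$. Monotonicity of $\partial Q$ yields $\langle\frac\eta2d'-\eta d,d-d'\rangle\ge0$. Thus $2r^2+r'^2\le3rr'$, that is, $r\le r'\le2r$. The first inequality shows that doubling $\eta$ does not lengthen the step, so the loop ends. If $j_k\ge1$, the trial with parameter $\eta_k/2$ was rejected, and hence $\eta_k/4<Hr'\le2Hr_k$.
\end{proof}

To state the one-step estimate, define
\[
    E_k(z):=A_ke_k(z)+\tfrac12\|v^k-z\|^2,\qquad
    \Gamma_k(z):=\varphi_k(w^k)-\langle\alpha^k,F(z)-b^k\rangle .
\]
We have $\varphi_k(x^{k+1})\le\varphi_k(w^k)$ and $\langle\alpha^k,F(\cdot)-b^k\rangle\le\varphi_k(\cdot)$. Together with Proposition~\ref{prop:gap}(i), this gives
\begin{equation}\label{eq:Gamma_lower}
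    e_{k+1}(z)\le\varphi_k(x^{k+1})-\varphi_k(z)\le\Gamma_k(z),
    \qquad
    \langle\alpha^k,F(x^{k+1})-F(z)\rangle\le\Gamma_k(z).
\end{equation}

\begin{lemma}\label{lem:energy}
For all $k\in\mathbb N$ and $z\in X$,
\begin{gather}
    \Gamma_k(z)\le\langle g^k,y^k-z\rangle-\frac{\|g^k\|^2}{2\eta_k}-\frac{\eta_k}4r_k^2,\label{eq:Gamma_upper}\\
    E_{k+1}(z)+\frac{a_k}2\Gamma_k(z)+\frac{r_k^2}{4\tau_k^2}\le E_k(z).\label{eq:energy}
\end{gather}
\end{lemma}

\begin{proof}
By convexity,
\[
    \Gamma_k(z)=\varepsilon_k+\langle\alpha^k,F(w^k)-F(z)\rangle
    \le\varepsilon_k+\langle g^k,d^k\rangle+\langle g^k,y^k-z\rangle .
\]
Expanding \eqref{eq:test} and dividing by $2\eta_k$ gives $\varepsilon_k+\langle g^k,d^k\rangle\le-\|g^k\|^2/(2\eta_k)-\eta_kr_k^2/4$. This proves \eqref{eq:Gamma_upper}.

Put $\gamma:=2^{-j_k}\in(0,1]$, so that $a_k=\gamma\theta_k$ and $\mu_k=\gamma\eta_k$. By \eqref{eq:Gamma_lower} and the choice of $x^{k+1}$,
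\[
    e_{k+1}(z)-e_k(z)\le\varphi_k(x^{k+1})-\varphi_k(x^k)\le\min\{0,\Gamma_k(x^k)\}\le\gamma\Gamma_k(x^k).
\]
Using $e_{k+1}(z)\le\Gamma_k(z)$, then \eqref{eq:Gamma_upper} and $(A_k+\theta_k)y^k=A_kx^k+\theta_kv^k$, we obtain
\begin{align*}
    A_{k+1}e_{k+1}(z)-A_ke_k(z)+\frac{a_k}2\Gamma_k(z)
    &\le\gamma\big(A_k\Gamma_k(x^k)+\theta_k\Gamma_k(z)\big)\\
    &\le a_k\langle g^k,v^k-z\rangle-\gamma(A_k+\theta_k)\Big(\frac{\|g^k\|^2}{2\eta_k}+\frac{\eta_k}4r_k^2\Big).
\end{align*}
The equation for $\theta_k$ gives
\begin{equation}\label{eq:identities}
    \frac{\gamma(A_k+\theta_k)}{\eta_k}=a_k^2,\qquad
    \gamma\eta_k(A_k+\theta_k)=\mu_k(A_k+\theta_k)=\frac1{\tau_k^2}.
\end{equation}
Since $a_k\langle g^k,v^k-z\rangle-\frac12a_k^2\|g^k\|^2=\frac12\|v^k-z\|^2-\frac12\|v^{k+1}-z\|^2$, inequality \eqref{eq:energy} follows.
\end{proof}

Summing this estimate controls both the gaps and the parameters. Let
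\[
    M:=\max\{\mu_0,\,12HR\},\qquad \mathcal J:=\{k\in\mathbb N:j_k\ge1\}.
\]

\begin{lemma}\label{lem:budget}
The following statements hold.
\begin{itemize}
\item[\rm(i)] $u_k\le R^2/(2A_k)$ for $k\ge1$, and $\sum_kr_k^2/\tau_k^2\le2R^2$.
\item[\rm(ii)] If $z\in\CC$, then $\Gamma_k(z)\ge0$, the sequence $\{E_k(z)\}$ is nonnegative and nonincreasing, and $\sum_ka_k\Gamma_k(z)\le\|x^0-z\|^2$.
\item[\rm(iii)] $\eta_k\le M$ for all $k$. Moreover,
\begin{equation}\label{eq:parameters}
    A_k\ge\frac k{2M},\quad \frac1{4A_k}\le\mu_k\le\frac M2\quad(k\ge1),
    \qquad\text{and}\qquad
    \sum_{k\in\mathcal J}A_k\mu_k\eta_k^2\le M^2 .
\end{equation}
\item[\rm(iv)] The sequences $\{x^k\}$, $\{y^k\}$, $\{v^k\}$ are bounded, and $\|g^k\|\to0$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $z\in\CC_k$. For $l<k$ we have $\Gamma_l(z)\ge e_{l+1}(z)\ge e_k(z)\ge0$. Summing \eqref{eq:energy} gives
\[
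    A_ke_k(z)+\frac12\|v^k-z\|^2+\sum_{l<k}\Big(\frac{a_l}2\Gamma_l(z)+\frac{r_l^2}{4\tau_l^2}\Big)\le\frac12\|x^0-z\|^2,
\]
and every term on the left is nonnegative. With Proposition~\ref{prop:gap}(iii) and \eqref{eq:energy}, this proves (i) and (ii).

(iii) As $\tau_k\le1$, part (i) gives $r_k\le\sqrt2R$. For $k\in\mathcal J$, Lemma~\ref{lem:backtrack} yields $\eta_k\le8\sqrt2HR\le M$. For $k\notin\mathcal J$, the number $\eta_k=\mu_k$ equals $\mu_0$ or $\eta_{k-1}/2$. By induction, $\eta_k\le M$ and $\mu_{k+1}\le M/2$.

Next, $\mu_k\theta_k\ge1$ implies $a_k\ge1/\eta_k$. Hence $A_k\ge k/(2M)$ and $A_{k+1}\ge1/(2\eta_k)=1/(4\mu_{k+1})$. Finally, $A_k\mu_k\le\tau_k^{-2}$ by \eqref{eq:identities}, and so
\[
    \sum_{k\in\mathcal J}A_k\mu_k\eta_k^2\le64H^2\sum_k\frac{r_k^2}{\tau_k^2}\le128H^2R^2\le M^2 .
\]

(iv) The sequence $\{v^k\}$ is bounded by (ii). Set $p^k:=v^k+d^k/\tau_k$, so that $w^k=(1-\tau_k)x^k+\tau_kp^k$. By (i) and the choice of $x^{k+1}$,
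\begin{equation}\label{eq:averaging}
    \|p^k-v^k\|\to0,\qquad x^{k+1}=(1-\tau_k')x^k+\tau_k'p^k\quad\text{with }\tau_k'\in\{0,\tau_k\}.
\end{equation}
Thus $\{x^k\}$ and $\{y^k\}$ are bounded. By \eqref{eq:test}, $\|g^k\|\le2\eta_kr_k\le2Mr_k\to0$.
\end{proof}

We now sort the iterations by the size of $A_k$. For $n\in\mathbb N$, let
\[
    B_n:=\frac{2^n}{2M},\qquad
    W_n:=\{k\ge1:B_n\le A_k<2B_n\},\qquad
    K_n:=|W_0|+\dots+|W_n| .
\]
Since $\{A_k\}$ increases and $A_k\ge k/(2M)$, the sets $W_n$ are consecutive finite intervals, possibly empty, that partition $\{1,2,\dots\}$. In particular, $k\le K_n$ for $k\in W_n$. A bound on $\sup_n4^{-n}K_n^7$ would give the rate $\OO(k^{-7/2})$. The following lemma bounds the sum.

\begin{lemma}\label{lem:count}
We have $\sum_{n\ge0}4^{-n}K_n^7\le200^7$.
\end{lemma}

\begin{proof}
Define
\[
    \rho_n:=2^{-n}+M^{-2}\sum_{k\in W_n\cap\mathcal J}A_k\mu_k\eta_k^2,\qquad
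    \xi_n:=(4^n\rho_n)^{1/7}.
\]
Then $\xi_n\ge2^{n/7}\ge1$, and $\sum_n\rho_n\le3$ by \eqref{eq:parameters}. We claim that
\begin{equation}\label{eq:window}
    |W_n|\le30\,\xi_n .
\end{equation}
Fix $n$ with $W_n\ne\varnothing$, write $\xi=\xi_n$, and let $W'$ be $W_n$ without its largest element. Put $s_k:=\log_2(\mu_kB_n/\xi^2)$. The update of $\mu_k$ reads $s_{k+1}=s_k+j_k-1$. Let $\Phi(s):=\max\{s,-2s\}\ge0$ and $k_*:=\min W_n$. Applying Lemma~\ref{lem:potential} to $(s_k,j_k)$ and summing over $k\in W'$ gives
\begin{equation}\label{eq:three_terms}
    |W_n|-1\le\Phi(s_{k_*})+9\sum_{k\in W'}2^{-s_k/2-j_k}+3\sum_{k\in W'\cap\mathcal J}8^{s_k}4^{j_k}.
\end{equation}

We bound the three terms in turn. By \eqref{eq:parameters}, $\frac18\le\mu_{k_*}B_n\le2^n$. Hence $s_{k_*}\le n\le7\log_2\xi$ and $-2s_{k_*}\le6+4\log_2\xi$, so that $\Phi(s_{k_*})\le10\xi$.

For $k\in W'$, the inequality $\theta_k\ge\sqrt{A_k/\mu_k}$ gives
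\[
    A_{k+1}-A_k\ge\frac12\,2^{-j_k}\sqrt{B_n/\mu_k}=\frac{B_n}{2\xi}\,2^{-s_k/2-j_k}.
\]
These increments add up to at most $B_n$, because $k$ and $k+1$ both lie in $W_n$. The first sum in \eqref{eq:three_terms} is thus at most $2\xi$.

The second sum equals
\[
    \frac{B_n^3}{\xi^6}\sum_{k\in W'\cap\mathcal J}\mu_k\eta_k^2
    \le\frac{B_n^2M^2\rho_n}{\xi^6}=\frac{4^n\rho_n}{4\xi^6}=\frac\xi4 .
\]
Altogether $|W_n|\le1+10\xi+18\xi+\frac34\xi$, which proves \eqref{eq:window}.

It follows that $4^{-n/7}K_n\le30\sum_{l\le n}4^{-(n-l)/7}\rho_l^{1/7}$. Young's inequality for the convolution of an $\ell^1$ sequence with an $\ell^7$ sequence now yields
\[
    \Big(\sum_n4^{-n}K_n^7\Big)^{1/7}\le\frac{30\cdot3^{1/7}}{1-4^{-1/7}}<200 .\qedhere
\]
\end{proof}

The second ingredient is the summability of the gaps. Lemma~\ref{lem:budget}(ii) concerns one comparison point, whereas $u_k$ is a supremum over all of them. Under rule (M) we pass from the first to the second through limits of the multipliers, adapting the localization argument of \cite[Section~3]{wwh}.

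\begin{lemma}\label{lem:localization}
The sum $S:=\sum_{k\ge0}a_ku_{k+1}$ is finite. Under rule {\rm(F)}, $S\le R^2$.
\end{lemma}

\begin{proof}
Fix $\bar z\in\CC\cap\BB$. By Lemma~\ref{lem:budget}, $\sum_ka_k\Gamma_k(\bar z)\le R^2$, each $u_{k+1}$ is finite, and $u_k\to0$.

Under (F), we have $\varphi_0(\bar z)\le\varphi_0(x^k)=\inf\varphi_0+u_k$ for all $k\ge1$, so $\bar z$ minimizes $\varphi_0$. Hence $u_{k+1}=e_{k+1}(\bar z)\le\Gamma_k(\bar z)$, and $S\le R^2$.

Under (M), it suffices to show that $u_{k+1}\le2\Gamma_k(\bar z)$ for all large $k$. Suppose that this fails for all $k$ in an infinite set $\mathcal K$. After shrinking $\mathcal K$, we may assume that $\alpha^k\to\bar\alpha\in\Delta_m$ along $\mathcal K$. Proposition~\ref{prop:gap}(ii) gives $F(\bar z)\le F(x^{k+1})$. For every fixed $z\in X$, \eqref{eq:Gamma_lower} and \eqref{eq:Gamma_upper} then imply
\[
    \langle\alpha^k,F(\bar z)-F(z)\rangle\le\Gamma_k(z)\le\langle g^k,y^k-z\rangle .
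\]
The right side tends to zero by Lemma~\ref{lem:budget}(iv). Therefore $\bar z$ minimizes $\langle\bar\alpha,F(\cdot)\rangle$. For large $k\in\mathcal K$ we have $\bar\alpha\le2\alpha^k$. Since $F(x^{k+1})-F(\bar z)\ge0$, Lemma~\ref{lem:merit}(ii) and \eqref{eq:Gamma_lower} give
\[
    u_{k+1}=\Ugap(x^{k+1})\le\langle\bar\alpha,F(x^{k+1})-F(\bar z)\rangle
    \le2\langle\alpha^k,F(x^{k+1})-F(\bar z)\rangle\le2\Gamma_k(\bar z).
\]
This contradicts the choice of $\mathcal K$.
\end{proof}

H\"older's inequality combines the last two lemmas into the main result.

\begin{theorem}[Global $o(1/k^{7/2})$ merit rate]\label{th:main}
Let Assumption~\ref{as:R} hold, and run Algorithm~\ref{algo} with either rule. Put $M=\max\{\mu_0,12HR\}$ and $C_0:=200^{7/2}$.
\begin{itemize}
\item[\rm(i)] For every $k\ge1$, $\ \Ugap(x^k)\le u_k\le C_0MR^2\,k^{-7/2}$.
\item[\rm(ii)] We have
\[
    \sum_{k\ge1}k^{4/3}\,\Ugap(x^k)^{2/3}\le\sum_{k\ge1}k^{4/3}u_k^{2/3}<\infty
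    \qquad\text{and}\qquad
    \Ugap(x^k)=o(1/k^{7/2}).
\]
Under rule {\rm(F)}, both series are at most $(2C_0MR^2)^{2/3}$.
\item[\rm(iii)] The sequence $\{x^k\}$ stays in $\Lzero$ and converges weakly to a weak Pareto optimal point. Under rule {\rm(M)}, $F(x^{k+1})\le F(x^k)$ for all $k$.
\item[\rm(iv)] The first $k$ iterations evaluate the Hessians at $k$ points and solve at most $2k+\log_2(M/\mu_0)$ subproblems \eqref{eq:subproblem}.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Let $k\in W_n$. Lemma~\ref{lem:count} gives $k^7\le K_n^7\le200^7\,4^n$, that is, $2^n\ge k^{7/2}/C_0$. By Lemma~\ref{lem:budget}(i), $u_k\le R^2/(2B_n)=MR^22^{-n}\le C_0MR^2k^{-7/2}$.

(ii) Let $\hat u_n:=\max_{k\in W_n}u_k$, with $\hat u_n:=0$ if $W_n$ is empty. Define a step function on $(0,\infty)$ by $\zeta(t):=u_{k+1}$ for $A_k<t\le A_{k+1}$. It is nonincreasing and has integral $S/2$. If $k\in W_n$ and $0<t\le B_n$, then $\zeta(t)\ge\zeta(A_k)=u_k$. Integrating over the disjoint intervals $(B_n/2,B_n]$ gives $\sum_nB_n\hat u_n\le S$, or
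\[
    \sum_n2^n\hat u_n\le2MS .
\]
By H\"older's inequality and Lemma~\ref{lem:count},
\[
    \sum_{k\ge1}k^{4/3}u_k^{2/3}\le\sum_nK_n^{7/3}\hat u_n^{2/3}
    =\sum_n\big(4^{-n}K_n^7\big)^{1/3}\big(2^n\hat u_n\big)^{2/3}
    \le(2C_0MS)^{2/3}.
\]
Lemma~\ref{lem:localization} now proves the statements about the series. Since $\{u_k\}$ is nonincreasing,
\[
    (k/2)^{7/3}u_k^{2/3}\le\sum_{k/2\le l\le k}l^{4/3}u_l^{2/3}\longrightarrow0,
\]
and hence $\Ugap(x^k)\le u_k=o(k^{-7/2})$.

(iii) In view of Proposition~\ref{prop:gap}, only the convergence remains to be proved. Let $z\in\CC$. The numbers $e_k(z)\le u_k$ decrease to zero, and for $l<k$,
\[
    A_ke_k(z)\le A_le_k(z)+\frac12\sum_{i=l}^{k-1}a_ie_{i+1}(z)\le A_le_k(z)+\frac12\sum_{i\ge l}a_i\Gamma_i(z).
\]
Letting first $k\to\infty$ and then $l\to\infty$ shows that $A_ke_k(z)\to0$. As $E_k(z)$ converges, so does $\|v^k-z\|$.

We finish by comparing two cluster points, as in \cite{bot,jang}. The bounded sequence $\{x^k\}$ has weak cluster points. They all lie in $\CC$, because $\CC_l$ is closed and convex and contains $x^k$ for $k\ge l$. Let $z,z'$ be two of them. Since $\|v^k-z\|^2-\|v^k-z'\|^2$ converges, so does $\langle v^k,z-z'\rangle$. By \eqref{eq:averaging} and Lemma~\ref{lem:averaging}, $\langle x^k,z-z'\rangle$ converges as well. Its limit equals both $\langle z,z-z'\rangle$ and $\langle z',z-z'\rangle$, so $z=z'$. Thus $\{x^k\}$ converges weakly to some $z\in\CC$. Lemma~\ref{lem:merit}(i) gives $\Ugap(z)\le\varphi_k(z)-\inf\varphi_k\le u_k\to0$, so $z$ is weak Pareto optimal.

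(iv) Hessians are needed only at $y^0,\dots,y^{k-1}$. Since $\mu_{l+1}=2^{j_l-1}\mu_l$, the number of trial steps is $\sum_{l<k}(j_l+1)=2k+\log_2(\mu_k/\mu_0)$, and $\mu_k\le M$.
\end{proof}

\begin{remark}
If $\mu_0\le12HR$, the bound in (i) is $12C_0HR^3k^{-7/2}$. By (iv), a very small $\mu_0$ costs only an additive logarithm. The constant $C_0$ has not been optimized. In the setting of \cite{wwh}, the theorem applies with $R=D_0$ and the iterates converge in norm. For $m=1$, it gives
\[
    f_1(x^k)-\min f_1=o(1/k^{7/2})
\]
whenever the minimum is attained, at an average cost of two linear solves per iteration.
\end{remark}

\section{Exact Sharpness of the Summability Estimate}\label{sec:barrier}

We now show that no deterministic method improves on Theorem~\ref{th:main}(ii). Our building block is a chain of cubic terms of the type used in the finite-horizon lower bounds of \cite{arjevani,nesterov_tensor}. We place chains of all dyadic lengths in orthogonal subspaces, so that one problem is hard at all times. The passage from finite-horizon examples to a single Hilbert space example is in the spirit of \cite{hinder}. Here the sizes of the chains are tuned to match the series in \eqref{eq:intro}.

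\subsection{A multiscale barrier family}

Let $X=\ell^2\times\R$, with points $x=(y,t)$, and let $x^0=0$. Put $T_n:=2^{n+1}$, and fix an orthogonal decomposition $\ell^2=\bigoplus_{n\ge0}V_n$ with $\dim V_n=3T_n$. Take numbers $\beta_n\ge0$ with
\[
    0<\varrho:=\Big(\sum_nT_n\beta_n^2\Big)^{1/2}<\infty,
\]
and orthonormal vectors $c_{n,1},\dots,c_{n,T_n}\in V_n$. Write $\pi_{n,0}(y):=\beta_n$ and $\pi_{n,l}(y):=\langle c_{n,l},y\rangle$ for $1\le l\le T_n$. Define
\begin{equation}\label{eq:family}
\begin{aligned}
    h(y)&:=\sum_{n\ge0}\sum_{l=1}^{T_n}|\pi_{n,l}(y)-\pi_{n,l-1}(y)|^3,\\
    f_i(y,t)&:=\frac H{60}\Big(h(y)+(\|y\|-\varrho)_+^3+|t|^3\Big)+(i-1)t,\qquad i\in[m].
\end{aligned}
\end{equation}
The variable $t$ makes the objectives conflict when $m\ge2$, and the radial term keeps the level set bounded.

\begin{lemma}\label{lem:family}
The functions $f_i$ in \eqref{eq:family} are convex and $C^2$, with $H$-Lipschitz Hessians. Every $x\in\Lzero$ satisfies $\|x\|\le\sqrt5\varrho$. Moreover, for every $n$,
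\begin{equation}\label{eq:family_merit}
    \pi_{n,T_n}(y)=0\quad\Longrightarrow\quad\Ugap(y,t)\ge\frac{H\beta_n^3}{60\,T_n^2}.
\end{equation}
\end{lemma}

\begin{proof}
Convexity is clear. The function $\zeta\mapsto\sum_l|\zeta_l|^3$ on $\ell^2$ has the $6$-Lipschitz Hessian $\operatorname{diag}(6|\zeta_l|)$. The function $h$ is its composition with an affine map whose linear part has norm at most $2$. Hence $\nabla^2h$ is $48$-Lipschitz.

The function $\psi(y):=(\|y\|-\varrho)_+^3$ is $C^2$ and vanishes for $\|y\|\le\varrho$. For $\|y\|>\varrho$ and a unit vector $e$, put $\kappa:=\langle y,e\rangle/\|y\|$ and $\sigma:=1-\varrho/\|y\|\in(0,1)$. Direct differentiation gives
\[
    |D^3\psi(y)[e,e,e]|=\big|6\kappa^3+9\sigma(2-\sigma)\kappa(1-\kappa^2)\big|\le9|\kappa|-3|\kappa|^3\le6 .
\]
The norm of a symmetric trilinear form on a Hilbert space equals its supremum on the diagonal, and a segment meets the sphere $\|y\|=\varrho$ at most twice. So $\nabla^2\psi$ is $6$-Lipschitz. The term $|t|^3$ contributes another $6$, for a total of $60$.

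Next, $h(0)=\sum_n\beta_n^3\le\varrho^3$. Thus $f_1(y,t)\le f_1(0,0)$ forces $\|y\|\le2\varrho$ and $|t|\le\varrho$.

Finally, $y^\star:=\sum_n\beta_n\sum_lc_{n,l}$ satisfies $\|y^\star\|=\varrho$ and $h(y^\star)=0$. Taking $z=(y^\star,t)$ in \eqref{eq:def_U} gives $\Ugap(y,t)\ge Hh(y)/60$. If $\pi_{n,T_n}(y)=0$, the $T_n$ differences in the $n$th chain add up to $-\beta_n$. Jensen's inequality then yields $h(y)\ge\beta_n^3/T_n^2$.
\end{proof}

\subsection{Error profiles that no method can avoid}

An oracle call at $z\in X$ returns $f_i(z)$, $\nabla f_i(z)$, and $\nabla^2f_i(z)$ for all $i\in[m]$. A \emph{deterministic second-order method} is any rule that, for each $k\in\mathbb N$, maps the answers at its previous queries $z^0,\dots,z^{k-1}$ to an output $\hat x^k$ and a new query $z^k$. It may depend on $m$, $H$, and $R$. Let $\mathcal P(H,R)$ be the class of problems \eqref{model} on $\ell^2\times\R$ with $H$-Lipschitz Hessians, $x^0=0$, and $\Lzero\subseteq\BB$. All of them satisfy Assumption~\ref{as:R}.

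\begin{theorem}\label{th:barrier}
Fix $m\ge1$ and $H,R>0$. Let $\delta_1\ge\delta_2\ge\dots\ge0$ satisfy
\[
    0<\Sigma:=\sum_{k\ge1}k^{4/3}\delta_k^{2/3}\le\frac{H^{2/3}R^2}{2000}.
\]
Then, for every deterministic second-order method, there is a problem in $\mathcal P(H,R)$ on which
\[
    \Ugap(\hat x^k)\ge\delta_k\qquad\text{for all }k\ge1 .
\]
\end{theorem}

\begin{proof}
Define $\beta_n$ by $H\beta_n^3/(60T_n^2)=\delta_{2^n}$. Since $\{\delta_k\}$ is nonincreasing,
\[
    \sum_{2^{n-1}<k\le2^n}k^{4/3}\delta_k^{2/3}\ge(T_n/4)^{7/3}\delta_{2^n}^{2/3},\qquad n\in\mathbb N .
\]
Consequently,
\[
    \varrho^2=\Big(\frac{60}H\Big)^{2/3}\sum_nT_n^{7/3}\delta_{2^n}^{2/3}
    \le\frac{60^{2/3}\,4^{7/3}\,\Sigma}{H^{2/3}}\le\frac{400\,\Sigma}{H^{2/3}}\le\frac{R^2}5 .
\]
By Lemma~\ref{lem:family}, the problem \eqref{eq:family} belongs to $\mathcal P(H,R)$ for every choice of the vectors $c_{n,l}$.

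We choose these vectors in rounds $k=0,1,\dots$, by the usual resisting-oracle argument. At the start of round $k$, the vectors $c_{n,l}$ with $l\le k$ and the answers at $z^0,\dots,z^{k-1}$ have been fixed. Hence the points $\hat x^j,z^j$ with $j\le k$ are determined. For each $n$ with $T_n\ge k+1$, pick a unit vector $c_{n,k+1}\in V_n$ orthogonal to $c_{n,1},\dots,c_{n,k}$ and to the $\ell^2$-components of these $2k+2$ points. This is possible because $3k+2<3T_n=\dim V_n$.

Let $y$ be the $\ell^2$-component of $z^k$. All vectors chosen in this round or later are orthogonal to $y$, so $\pi_{n,l}(y)=0$ for $l\ge k+1$. The function $|\cdot|^3$ and its first two derivatives vanish at zero. Therefore the terms of $h$ with $l\ge k+2$ contribute nothing to $h(y)$, $\nabla h(y)$, or $\nabla^2h(y)$. The answer at $z^k$ thus depends only on vectors that are already fixed, and round $k$ is complete.

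On the problem obtained from all rounds, the method produces exactly the points used above. Given $k\ge1$, take $n$ with $2^n\le k<T_n$. The vector $c_{n,T_n}$ is chosen in round $T_n-1\ge k$, so it is orthogonal to the $\ell^2$-component of $\hat x^k$. By \eqref{eq:family_merit}, $\Ugap(\hat x^k)\ge\delta_{2^n}\ge\delta_k$.
\end{proof}

The upper and lower bounds together give a complete description of the unavoidable error profiles.

\begin{corollary}\label{cor:exact}
Fix $m\ge1$ and $H,R>0$. For a positive nonincreasing sequence $\{\delta_k\}$, the following are equivalent.
\begin{itemize}
\item[\rm(a)] $\sum_kk^{4/3}\delta_k^{2/3}<\infty$.
\item[\rm(b)] For every deterministic second-order method, there are $c>0$ and a problem in $\mathcal P(H,R)$ such that $\Ugap(\hat x^k)\ge c\,\delta_k$ for all $k\ge1$.
\end{itemize}
Furthermore, if $\omega_k>0$ and $\omega_k\to0$, then no such method satisfies $\Ugap(\hat x^k)=\OO(\omega_kk^{-7/2})$ on every problem in $\mathcal P(H,R)$, even with a constant that depends on the problem.
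\end{corollary}

\begin{proof}
If (a) holds, apply Theorem~\ref{th:barrier} to $\{c\,\delta_k\}$ with $c$ small.

Conversely, apply (b) to Algorithm~\ref{algo}, with its latest iterate as the output. It needs one oracle call at each $y^l$ and one for each trial step. By Theorem~\ref{th:main}(iv), $l$ iterations take at most $3l+\log_2(M/\mu_0)$ calls. For large $k$, at least $\lfloor k/4\rfloor$ iterations are therefore complete after $k$ calls, and $c\,\delta_k\le u_{\lfloor k/4\rfloor}$. Now (a) follows from Theorem~\ref{th:main}(ii).

For the last statement, choose integers $0=k_0<k_1<\cdots$ with $\omega_{k_n}\le16^{-n}$ for $n\ge1$. Put $\delta_k:=8^{-n}k_n^{-7/2}$ for $k_{n-1}<k\le k_n$. This sequence is nonincreasing, and the series in (a) is at most $\sum_n4^{-n}$. By (b), some problem satisfies $\Ugap(\hat x^{k_n})\ge c\,2^n\omega_{k_n}k_n^{-7/2}$ for all $n\ge1$.
\end{proof}

For example, the profile $k^{-7/2}(\log(k+1))^{-\beta}$ with $\beta\ge0$ can be forced on every method exactly when $\beta>3/2$.

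The problems above are infinite-dimensional, and we make no such claim in a fixed finite dimension. If $\delta_k=0$ for $k>K$, however, only the chains with $2^n\le K$ are needed, and the construction fits in $\R^{12K}$ with a compact level set. Taking $\delta_1=\dots=\delta_K=2000^{-3/2}HR^3K^{-7/2}$ recovers the order of the lower bound in \cite{arjevani}. Hence, for $\mu_0$ of order $HR$, Theorem~\ref{th:main}(i) is optimal up to an absolute constant among dimension-free bounds on the class considered in \cite{wwh}.

\section{Conclusion}

Acceleration raises the merit rate of regularized Newton methods for convex multi-objective problems from $o(1/k^2)$ to $o(1/k^{7/2})$. Component-wise descent and the form of the subproblem are retained, while compactness and knowledge of $H$ are no longer needed. The underlying estimate $\sum_kk^{4/3}\Ugap(x^k)^{2/3}<\infty$ characterizes the error profiles that deterministic second-order methods cannot avoid in Hilbert space.

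With the frozen reference vector and $\mu_0\le12HR$, the series is at most an absolute constant times $H^{2/3}R^2$, which is the order appearing in Theorem~\ref{th:barrier}. With the moving reference vector and $m\ge2$, we have proved that the series is finite, but we do not know whether it admits such a uniform bound.

\appendix
\section{Two auxiliary lemmas}

The first lemma is the accounting behind Lemma~\ref{lem:count}. Each iteration is paid for by growth of $A_k$, by dissipated energy, or by a drop in a potential attached to $\mu_k$.

\begin{lemma}\label{lem:potential}
Let $\Phi(s):=\max\{s,-2s\}$. Put $\chi_0:=0$, and $\chi_j:=1$ for $j\ge1$. For all $s\in\R$ and $j\in\mathbb N$,
\[
    1\le\Phi(s)-\Phi(s+j-1)+9\cdot2^{-s/2-j}+3\chi_j\,8^s4^j .
\]
\end{lemma}

\begin{proof}
Since $\Phi(s)=3s_+-2s$, the claim is equivalent to
\[
    D:=s_+-(s+j-1)_++\tfrac23j+3\cdot2^{-s/2-j}+\chi_j\,8^s4^j\ge1 .
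\]
Let $j=0$. If $s\ge1$, then $s_+-(s-1)_+=1$. If $s<1$, then $(s-1)_+=0$ and $3\cdot2^{-s/2}>1$. In both cases $D\ge1$.

Let $j\ge1$, and put $\omega:=s+2j/3$. Then $8^s4^j=8^\omega$ and $(s+j-1)_+\le\omega_++j/3$, so
\[
    D\ge\frac j3+\big(8^\omega-\omega_+\big)+3\cdot2^{-\omega/2-2j/3}.
\]
All three terms are nonnegative. The first is at least $1$ if $j\ge3$, and the second is at least $1$ if $\omega\ge0$. In the remaining case, the third exceeds $3\cdot2^{-4/3}>1$.
\end{proof}

The second lemma says that averaging preserves convergence, whatever the weights.

\begin{lemma}\label{lem:averaging}
Let real sequences satisfy $h_{k+1}=(1-t_k)h_k+t_kp_k$ with $t_k\in[0,1]$. If $\{p_k\}$ converges, then so does $\{h_k\}$.
\end{lemma}

\begin{proof}
Subtracting $\lim_kp_k$ from both sequences, we may assume that $p_k\to0$. Fix $l$, and let $P_k:=\prod_{i=l}^{k-1}(1-t_i)$ for $k\ge l$. Induction on $k$ gives
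\[
    |h_k-P_kh_l|\le(1-P_k)\sup_{i\ge l}|p_i| .
\]
The sequence $\{P_k\}$ is nonincreasing and nonnegative, so it converges. Hence $\{h_k\}$ is bounded and $\limsup_kh_k-\liminf_kh_k\le2\sup_{i\ge l}|p_i|$. Letting $l\to\infty$ completes the proof.
\end{proof}

\end{document}
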